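# On the Exact Asymptotic Cost of Finite Controller Order in Continuous-Time Mixed $H_2/L_1$ Optimisation

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper determines the performance lost in continuous-time single-input single-output (SISO) mixed $H_2/L_1$ control when the linear time-invariant controller has order at most $N$. The data are rational, and the two norms may act on different closed-loop maps. It is assumed that the $L_1$ channel has no zero on the imaginary axis or at infinity, that the $H_2$ channel has relative degree at least two, and that the $L_1$ constraint is strictly feasible and binding. The least possible loss is then $(C+o(1))/N^2$, where $C$ is given explicitly by the primal and dual optimal solutions. The constant is positive exactly when some dual solution has nonzero curvature at a delayed impulse of the optimal closed loop. A law of the same form is proved for pure $L_1$ control under the same condition on the zeros. The lower bound covers all pole locations and rests on a sharp uncertainty inequality for probability measures.

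**Keywords**: Optimal control, mixed $H_2/L_1$ control, duality theory, controller order.

## I. INTRODUCTION

The Youla parameterisation makes many controller design problems convex, but it places no limit on the order of the controller. Once the order is limited, convexity is lost. It is then important to know how far the best controller of a given order falls short of the convex optimum.

For discrete-time problems with the $H_2$ and $l_1$ norms on the same SISO map, Voulgaris [18] and Salapaka, Dahleh & Voulgaris [17] showed by duality that the optimal map has a finite impulse response. Elia & Dahleh [9] treated multi-block problems. Wu, Chen & Chu [20] obtained the dual of the general SISO problem, in which the two norms act on different maps. Their motivation was that a dual should reveal a finite dimensional optimum when there is one, and guide finite dimensional approximation when there is not.

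In continuous time the second case arises even for SISO plants. Dahleh & Pearson [8] found that $L_1$ optimal closed loops contain delayed impulses. Irrational optima also occur in mixed $H_2/L_1$ control [2]. Convergent rational designs were given by Ohta, Maeda & Kodama [15] and Blanchini & Sznaier [5], and were compared in [19]. These designs replace a delay by a chain of first-order lags. A chain of $N$ lags spreads an impulse with variance of order $1/N$, and no such chain does better [1]. This leaves open what an arbitrary controller of order $N$ can achieve. The theory of norm approximation for delay systems [11] gives no answer, since a delayed impulse is not a norm limit of rational systems.

Here the dual is shown to give the exact asymptotic answer. Let $\mu$ be the optimal cost and $\mu_N$ the optimal cost at order $N$. Assume rational data, an $L_1$ channel without zeros on the extended imaginary axis, an $H_2$ channel of relative degree at least two, and a strictly feasible, binding constraint. Then

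$$\lim_{N\to\infty}N^2(\mu_N-\mu)=\max_y\left(\int_0^\infty g_y(t)^{1/3}dt\right)^3. \tag{1}$$

The maximum is over the dual solutions $y$. The function $g_y$ is the slope of the least concave majorant of $t\mapsto\frac12\sum_{0<t_j\le t}|a_jy''(t_j)|$, where the $a_j\delta_{t_j}$ are the impulses of the optimal closed loop. For relative degree at least three, the limit is proved to be positive for generic data and all large constraint levels. The corresponding law for the problem of [8] is also obtained.

The same argument shows that a probability distribution with mean one and a rational Laplace transform of degree at most $N$ has least variance $(1+o(1))/N^2$. Roughly quadratic decay was observed numerically by Horváth, Horváth & Telek [12]. An explicit family improving on $1/N$ was given by Battagliola & Peralta [4].

## II. Notation and mathematical preliminaries

Let $\mathcal M$ be the space of finite real Borel measures on $[0,\infty)$. It is the dual of $C_0[0,\infty)$ under $\langle\phi,\Psi\rangle=\int\phi\,d\Psi$. The total variation norm $\|\Psi\|_1$ is the $L_1$ norm of control theory. One symbol is used for a measure, its density if it has one, and its Laplace transform.

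Let $\mathcal R_N\subset\mathcal M$ consist of the real, proper, stable rational functions of degree at most $N$, and put $\mathcal R=\bigcup_N\mathcal R_N$. The Fourier transform is $\hat p(\xi)=\int e^{-i\xi x}dp(x)$. The Lebesgue measure of a set $U$ is $|U|$.

The first lemma is Bohman's inequality [6] with the length of an interval containing the spectrum replaced by the measure of the spectrum. This strengthening is needed because a controller may spend its poles on scattered frequency bands. The greedy selection in the proof follows Kolountzakis & Révész [13], and the dimension count is of Landau's type [14].

*Lemma 1:* Let $p$ be a probability measure on the real line with $\int x^2dp=\sigma^2<\infty$. If $\{\hat p\ne0\}$ has finite measure, then

$$\sigma\,|\{\hat p\neq0\}|\ge2\pi. \tag{2}$$

*Proof:* The set $U=\{\hat p\ne0\}\cup\{\hat p''\ne0\}$ is open, symmetric and contains $0$. By Taylor's formula, $\hat p''$ vanishes at every non-isolated zero of $\hat p$. Hence $U$ differs from $\{\hat p\neq0\}$ by a countable set. Put $U_+=U\cap[0,\infty)$ and $\ell=|U_+|$. We must show that $\sigma\ge\pi/\ell$.

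Set $\lambda_1=0$, and let $\lambda_{j+1}$ be the least nonnegative number outside $\bigcup_{k\le j}(\lambda_k+U_+)$. It exists because this union has finite measure, contains $[0,\lambda_j]$, and meets $[\lambda_j,\infty)$ in a relatively open set. Then $\lambda_{j+1}\le j\ell$, and $\lambda_j-\lambda_k\notin U$ for $j\ne k$. So every $f(x)=\sum_{j=1}^Jc_je^{-i\lambda_jx}$ with $\sum|c_j|^2=1$ satisfies

$$\int|f|^2dp=1,\qquad\int x^2|f|^2dp=\sigma^2.$$

By Chebyshev's inequality, for every $\rho>\sigma$,

$$\max_{|x|\le\rho}|f(x)|^2\ge1-\sigma^2/\rho^2. \tag{3}$$

Suppose that $\sigma<\rho<\rho'<\pi/\ell$. Choose $\epsilon>0$ with $(\ell+2\epsilon)\rho'<\pi$, and $\chi\in C_c^\infty(-\rho',\rho')$ equal to one on $[-\rho,\rho]$. Expand $\chi f$ on $[-\rho',\rho']$ in the functions $e^{-i\nu x}$, $\nu\in(\pi/\rho')\mathbb Z$. The coefficients are $(2\rho')^{-1}\sum_jc_j\hat\chi(\lambda_j-\nu)$.

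For large $J$, fewer than $J$ of these frequencies lie in $[-\epsilon J,(\ell+\epsilon)J]$. Choose the unit vector $c$ so that their coefficients vanish. Every other frequency is at distance at least $\epsilon J$ from all the $\lambda_j$. Since $\hat\chi$ decays faster than any power, the sum of the moduli of the remaining coefficients tends to zero as $J\to\infty$. This contradicts (3). ∎

The next lemma bounds the total delay, integrated over frequency, that a system of given degree can produce.

*Lemma 2:* Let $\Psi_N\in\mathcal R_{d_N}$ satisfy $\|\Psi_N\|_1\le\Gamma$ and $\epsilon_N=|\Psi_N|((\tau,\infty))\to0$, where $\Gamma,\tau>0$ are fixed. There are continuous functions $h_N\ge0$ with

$$\int_{-\infty}^\infty h_N(\omega)\,d\omega\le2\pi d_N \tag{4}$$

and with the following property. Suppose that, along a subsequence, $h_N(\omega_N)\to\rho<\infty$ and the restrictions of $e^{-i\omega_Nt}\Psi_N$ to $[0,\tau]$ converge weak* to $\nu$. Then $\nu$ is supported in $[0,\rho]$.

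*Proof:* Put $f_N(s)=\int_{[0,\tau]}e^{-st}d\Psi_N$. Let $B_N(s)=\prod_k(s-s_k)/(s+\bar s_k)$, where the $s_k$ are the poles of $\Psi_N$ with multiplicity.

The functions $B_N\Psi_N$ and $e^{\tau s}B_N(\Psi_N-f_N)$ are bounded and analytic in the left half plane. Their moduli are at most $\Gamma$ and $\epsilon_N$ respectively on the imaginary axis, and hence throughout that half plane.

For large $N$, choose $A=A_N\to\infty$ so that $\epsilon_Ne^{\tau A}\le\Gamma$ and no pole has real part $-A$. Then $|B_Nf_N|\le2\Gamma$ on the line $\operatorname{Re}s=-A$. The function $u_N(\omega)=-\log|B_N(-A+i\omega)|$ is nonnegative, and integrating each factor gives

$$\int u_N\,d\omega=2\pi\sum_k\min(A,|\operatorname{Re}s_k|)\le2\pi Ad_N.$$

In the strip $-A<\operatorname{Re}s<0$, the subharmonic function $\log(|f_N|/2\Gamma)$ is bounded above. It is at most $u_N$ on the left edge and at most zero on the right edge. The Poisson formula for the strip gives, for $0<a<A$,

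$$\log\frac{|f_N(-a+i\omega)|}{2\Gamma}\le(P_a*u_N)(\omega),\qquad P_a(\omega)=\frac{\sin(\pi a/A)}{2A\,[\cosh(\pi\omega/A)+\cos(\pi a/A)]}. \tag{5}$$

Define

$$h_N=P*u_N,\qquad P(\omega)=\frac{\pi}{2A^2[\cosh(\pi\omega/A)+1]}.$$

Since $\int P=1/A$, (4) holds.

For fixed $a>0$ and real $\eta$, we have $P_a(\omega+\eta)\le(1+o(1))aP(\omega)$ uniformly in $\omega$ as $A\to\infty$. Evaluate (5) at $\omega_N+\eta$ and pass to the limit. This gives

$$\left|\int e^{(a-i\eta)t}d\nu(t)\right|\le2\Gamma e^{\rho a}.$$

The Paley–Wiener–Schwartz theorem now places the support of $\nu$ in $[0,\rho]$. ∎

The matching construction uses exponentially damped trigonometric polynomials, as in [4], [12].

*Lemma 3:* Let $\phi$ be a real Schwartz function. Suppose that $\hat\phi$ is supported in a compact symmetric set $\Sigma$ consisting of at most two intervals. Fix $0<\tau<L$, and put

$$a=\frac{6\log N}{L},\quad\phi_N(x)=N\phi(Nx)\Big(1+ax+\frac{a^2x^2}{2}\Big),\quad k_N(x)=e^{-ax}\sum_{m\in\mathbb Z}\phi_N(x-mL).$$

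Then $k_N$ is a linear combination of the functions $e^{(-a+i\omega)x}$ with $\omega\in(2\pi/L)\mathbb Z\cap N\Sigma$. There are at most $NL|\Sigma|/(2\pi)+2$ of these. If $\phi\ge0$, then $k_N\ge0$. Moreover,

$$\int_{-\tau}^\infty(1+x^2)\,|k_N(x)-N\phi(Nx)|\,dx=O(N^{-3}\log^3N). \tag{6}$$

*Proof:* The transform $\hat\phi_N$ is supported in $N\Sigma$, so Poisson summation gives the first claim. Positivity follows from $1+z+z^2/2>0$.

On $[L/2,\infty)$ the integral in (6) is $O(N^{-3})$, because $e^{-aL/2}=N^{-3}$ and $\int|\phi_N|$ is bounded.

On $[-\tau,L/2]$ we have $e^{-ax}\le N^6$, and $x$ stays a fixed distance from every $mL$ with $m\ne0$. The terms with $m\neq0$ therefore contribute less than any power of $1/N$. So do the term $m=0$ and $N\phi(Nx)$ on the part where $|x|\ge1/a$.

For $|x|\le1/a$, we have $e^{-ax}(1+ax+a^2x^2/2)-1=O(|ax|^3)$. This part contributes $O(a^3/N^3)$. ∎

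Let $\mathcal B$ be the set of nonincreasing functions $\beta:(0,\infty)\to[0,\infty)$ with $\int\beta\le1$. The last preliminary is a calculation of a kind familiar from isotonic regression [3].

*Lemma 4:* Let $c$ be a finite nonnegative measure on $(0,\infty)$ with bounded support. Let $g$ be the left derivative of the least concave majorant on $[0,\infty)$ of $t\mapsto c((0,t])$. Then

$$\min_{\beta\in\mathcal B}\int\beta^{-2}dc=\left(\int_0^\infty g^{1/3}dt\right)^3. \tag{7}$$

*Proof:* Assume $c\ne0$. We have $c((t,\infty))\ge\int_t^\infty g$, with equality wherever the majorant touches. The superlevel sets of $\beta^{-2}$ are half-lines. Integrating over the levels and then applying Hölder's inequality gives

$$\int\beta^{-2}dc\ge\int\beta^{-2}g\,dt\ge\Big(\int g^{1/3}dt\Big)^3.$$

Take $\beta=g^{1/3}/\int g^{1/3}$, which makes the second inequality an equality. For $\lambda>0$, the set $\{g<\lambda\}$ equals $(t_\lambda,\infty)$, where $t_\lambda$ is the largest maximiser of $c((0,t])-\lambda t$. The majorant touches at $t_\lambda$, so the first inequality is also an equality. ∎

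## III. Mixed $H_2/L_1$ optimisation problem and its dual

The continuous-time form of the problem in [20] is

$$\mu=\inf\left\{\|T_2-QV_2\|_2^2:\ Q\in\mathcal M,\ \|T_1-QV_1\|_1\le\gamma\right\}. \tag{8}$$

Put $\gamma_*=\inf_{Q\in\mathcal M}\|T_1-QV_1\|_1$. The assumptions are as follows.

* **(A1)** $T_1,V_1\in\mathcal R$, and $V_1$ has no zero on the imaginary axis or at infinity.
* **(A2)** $T_2,V_2\in\mathcal R$, $T_2$ is strictly proper, and $V_2\ne0$ has relative degree $r\ge2$.
* **(A3)** $\gamma>\gamma_*$ and $\mu>\inf_{Q\in\mathcal M}\|T_2-QV_2\|_2^2$.

Let $\mu_N$ be the value of (8) with $Q$ restricted to $\mathcal R_N$. The controller and $Q$ are related by a fixed rational linear fractional map, so their degrees differ by a bounded amount. Limiting the controller order instead therefore leads to the same limits.

Call $\Psi\in\mathcal M$ *achievable* if $\Psi=T_1-QV_1$ for some $Q\in\mathcal M$, and *feasible* if also $\|\Psi\|_1\le\gamma$. Such a $\Psi$ is rational exactly when $Q$ is. Their degrees then differ by at most $n_0=\deg T_1+\deg V_1$.

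Let $\mathcal E$ be spanned by the real and imaginary parts of $t^ke^{-zt}$. Here $z$ runs over the right half plane zeros of $V_1$, and $k$ is less than the multiplicity of $z$. Define $\mathcal A:\mathcal M\to\mathcal E^*$ by $(\mathcal A\Psi)(e)=\langle e,\Psi\rangle$. Then $\Psi$ is achievable exactly when $\mathcal A\Psi=\mathcal AT_1$. Indeed, if the transform of a measure $Z$ vanishes at such a $z$, then $Z(s)/(s-z)$ is the transform of the integrable function $-\int_t^\infty e^{z(t-u)}dZ(u)$, $t\ge0$.

Regarded as densities, the elements of $\mathcal E$ lie in $\mathcal R_{n_0}$, and $\mathcal A$ maps them bijectively onto $\mathcal E^*$. They will be used to correct small interpolation errors.

Regard $W=V_2/V_1$ as a two-sided, exponentially decaying convolution kernel. For all $\Psi\in\mathcal M$ put

$$F(\Psi)=\|T_2-W*T_1+W*\Psi\|^2_{L_2(-\infty,\infty)}.$$

For achievable $\Psi$ this is the cost in (8). The functional $F$ is strictly convex, weak* lower semicontinuous, and Lipschitz on bounded sets. The feasible set is weak* compact. So there is a unique optimal closed loop $\Psi^*$. Expanding the square gives

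$$F(\Psi^*+Z)=\mu-\langle y_0,Z\rangle+\|W*Z\|_2^2, \tag{9}$$

where $y_0=-2\check W*(T_2-W*T_1+W*\Psi^*)$ and $\check W(t)=W(-t)$.

On $[0,\infty)$, the function $y_0$ is a decaying exponential polynomial minus $2\check W*W*\Psi^*$. Since $|W(i\omega)|^2=O(\omega^{-2r})$, it belongs to $C^{2r-2}[0,\infty)$. It vanishes at infinity together with these derivatives.

Define the perturbed value and the set of *dual solutions* by

$$m(b)=\inf\{F(\Psi):\ \mathcal A\Psi=\mathcal AT_1+b,\ \|\Psi\|_1\le\gamma\},\qquad b\in\mathcal E^*,$$

$$\mathcal Y=\{y\in y_0+\mathcal E:\ \langle y,\Psi^*\rangle=\gamma\|y\|_\infty\}.$$

*Lemma 5:* Under (A1)–(A3), $\mathcal Y=y_0+\partial m(0)$, and this set is nonempty, compact and convex. Let $y\in\mathcal Y$ and $w=\|y\|_\infty$. Then $w>0$. Also, $y=w$ on the support of the positive part of $\Psi^*$, and $y=-w$ on that of the negative part. Every achievable $\Psi$ satisfies

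$$F(\Psi)-\mu\ge w(\gamma-\|\Psi\|_1)+\int\big(w\,d|\Psi|-y\,d\Psi\big). \tag{10}$$

*Proof:* The function $m$ is convex, and it is finite near zero because $\gamma>\gamma_*$. So $\partial m(0)\subset\mathcal E$ is nonempty, compact and convex.

An element $e$ lies in $\partial m(0)$ exactly when $\Psi^*$ minimises $F-\langle e,\cdot\rangle$ on the ball $\|\Psi\|_1\le\gamma$. By (9), this holds exactly when $\Psi^*$ maximises $\langle y_0+e,\cdot\rangle$ on that ball. This is the condition defining $\mathcal Y$.

For achievable $\Psi$, (9) gives $F(\Psi)-\mu\ge\langle y,\Psi^*-\Psi\rangle=\gamma w-\langle y,\Psi\rangle$, which is (10). If $w=0$, then (10) contradicts (A3). The statement on supports is the equality case of $\langle y,\Psi^*\rangle\le w\|\Psi^*\|_1\le w\gamma$. ∎

Since $y$ vanishes at infinity, $\Psi^*$ has compact support. Each positive time in this support is an interior extremum of $y$. Define a nonnegative measure on $(0,\infty)$ by

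$$c_y=-\tfrac12y''\,\Psi^*=\tfrac12|y''|\,|\Psi^*|. \tag{11}$$

A support point at which $y''\ne0$ is isolated in the support. Thus $c_y$ is carried by the delayed impulses of $\Psi^*$. Let $g_y$ be the function associated with $c_y$ in Lemma 4, and put

$$C=\max_{y\in\mathcal Y}\left(\int_0^\infty g_y^{1/3}dt\right)^3. \tag{12}$$

Fix $\tau>0$ with $\operatorname{supp}\Psi^*\subset[0,\tau)$. Let $\mathcal B_0$ be the convex set of left-continuous step functions in $\mathcal B$ that are positive on $(0,\tau]$ and zero afterwards.

*Lemma 6:* The maximum in (12) is attained, and

$$C=\inf_{\beta\in\mathcal B_0}\max_{y\in\mathcal Y}\int\beta^{-2}dc_y. \tag{13}$$

*Proof:* Given $\beta\in\mathcal B$ and $\epsilon>0$, take the left-continuous version of $\min(1/\epsilon,\epsilon+\epsilon\lfloor\beta/\epsilon\rfloor)$ on $(0,\tau]$ and divide it by $1+\epsilon\tau$. The result $\beta_\epsilon$ lies in $\mathcal B_0$ and satisfies $\beta_\epsilon^{-2}\le(1+\epsilon\tau)^2(\beta^{-2}+\epsilon^2)$ on $(0,\tau]$. So the infimum in (7) is unchanged on $\mathcal B_0$.

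The integral in (13) is convex in $\beta$. By (11), it is affine and continuous in $y$, which ranges over a compact convex set. Fan's minimax theorem [10] permits the exchange of infimum and maximum. ∎

## IV. Two bounds for controllers of finite order

*Proposition 1:* Under (A1)–(A3), $\liminf_{N\to\infty}N^2(\mu_N-\mu)\ge C$.

*Proof:* Suppose that the lower limit $C'$ is finite. Along a subsequence, choose feasible $\Psi_N\in\mathcal R_{N+n_0}$ with $N^2(F(\Psi_N)-\mu)\to C'$. Every weak* cluster point is optimal, so $\Psi_N\to\Psi^*$ weak*. Fix $y\in\mathcal Y$. By (10),

$$\int(w-|y|)\,d|\Psi_N|\le\int\big(w\,d|\Psi_N|-y\,d\Psi_N\big)\le\frac{C'+o(1)}{N^2}. \tag{14}$$

Enlarge $\tau$ so that $|y|\le w/2$ beyond it. Then $|\Psi_N|((\tau,\infty))\to0$, and Lemma 2 applies.

Let $t_j$ be the atoms of $c_y$, and put $a_j=\Psi^*(\{t_j\})$. Choose an interval $I_j\subset(0,\tau)$ around $t_j$ on which $y$ has the sign of $a_j$ and $w-|y|$ is at least a positive multiple of $(t-t_j)^2$. By (14),

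$$\int_{I_j}(t-t_j)^2d|\Psi_N|=O(N^{-2}),$$

and the negative part of $\Psi_N/a_j$ on $I_j$ has mass $O(N^{-2})$. Weak* convergence then gives $\Psi_N(I_j)\to a_j$.

Let $p_{j,N}$ be the image of $a_j^{-1}\Psi_N|_{I_j}$ under $t\mapsto N(t-t_j)$. These measures are bounded and tight. Along a diagonal subsequence, each $p_{j,N}$ converges weakly to a probability measure $p_j$ with finite second moment $\sigma_j^2$. Locally uniformly in $x$,

$$N^2\big(w-|y(t_j+x/N)|\big)\to\tfrac12|y''(t_j)|x^2.$$

Use (14) on finitely many bounded windows in $x$, and then increase their size and number. This gives

$$C'\ge\sum_jc_y(\{t_j\})\,\sigma_j^2. \tag{15}$$

Along the same subsequence, put $H(\xi)=\liminf h_N(N\xi)$. By (4) and Fatou's lemma, $\int H\le2\pi$. We claim that

$$\hat p_j(\xi)\ne0\quad\Longrightarrow\quad H(\xi)\ge t_j. \tag{16}$$

Assume $H(\xi)<\infty$. Take a further subsequence on which $h_N(N\xi)\to H(\xi)$ and $e^{-iN\xi t}\Psi_N|_{[0,\tau]}$ converges weak* to some $\nu$. For any continuous $\chi$ supported in $I_j$ with $\chi(t_j)=1$,

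$$\Big|\int\chi\,d\nu\Big|=\lim|a_j|\,\Big|\int\chi(t_j+x/N)e^{-i\xi x}dp_{j,N}(x)\Big|=|a_j\hat p_j(\xi)|\ne0.$$

Hence $t_j\in\operatorname{supp}\nu$, and Lemma 2 gives (16).

In particular, $\{\hat p_j\ne0\}$ has finite measure. Lemma 1 and (16) yield $\sigma_j>0$ and $|\{H\ge t\}|\ge2\pi/\sigma_j$ for $0<t\le t_j$. Put $\beta(t)=|\{H\ge t\}|/(2\pi)$. This function is nonincreasing, and $\int\beta=(2\pi)^{-1}\int H\le1$. Thus $\beta\in\mathcal B$, and $\sigma_j\ge1/\beta(t_j)$. By (15) and Lemma 4,

$$C'\ge\int\beta^{-2}dc_y\ge\Big(\int g_y^{1/3}dt\Big)^3.$$

Since $y\in\mathcal Y$ was arbitrary, $C'\ge C$. ∎

*Proposition 2:* Under (A1)–(A3), $\limsup_{N\to\infty}N^2(\mu_N-\mu)\le C$.

*Proof:* Fix $\epsilon>0$ and $\beta\in\mathcal B_0$. Write $\beta=b_j$ on $(\tau_{j-1},\tau_j]$, where

$$0=\tau_0<\dots<\tau_l=\tau,\qquad b_1>\dots>b_l>b_{l+1}=0.$$

*Step 1: smoothing.* There is an even Schwartz probability density $p$ with $\hat p$ supported in $[-\pi,\pi]$ and with variance $v\le1+\epsilon$. To obtain it, take $p=|\hat\varphi|^2/(2\pi)$, where $\varphi\in C_c^\infty(-\pi/2,\pi/2)$ is real, even and of unit $L_2$ norm. Then $v=\|\varphi'\|_2^2$, which tends to one as $\varphi$ approaches the normalised cosine in the Sobolev norm.

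Let $X$ be a random variable with density $p$. For $0<u\le\tau$, put

$$X_u=\max\Big(0,\ u+\frac{X}{N\beta(u)}\Big),\qquad\theta_N(u)=\frac{u}{\mathbb EX_u}\in(0,1].$$

Let $\pi_{N,u}$ be $\theta_N(u)$ times the law of $X_u$, plus $(1-\theta_N(u))\delta_0$. This is a probability measure on $[0,\infty)$ with mean exactly $u$. Its second moment is at most $u^2+v/(N\beta(u))^2$, so its variance is at most $v/(N\beta(u))^2$. For fixed $u$, both $1-\theta_N(u)$ and the probability that $X_u=0$ decay faster than any power of $1/N$.

Define

$$S_N=\Psi^*(\{0\})\delta_0+\int_{(0,\tau]}\pi_{N,u}\,d\Psi^*(u).$$

Then $\|S_N\|_1\le\|\Psi^*\|_1$. Let $\phi\in C^2[0,\infty)$ be bounded with bounded second derivative. Taylor's formula and dominated convergence give

$$N^2\langle\phi,S_N-\Psi^*\rangle\to\Lambda(\phi):=\frac v2\int_{(0,\tau]}\phi''\beta^{-2}d\Psi^*. \tag{17}$$

The variance bound also shows that the Fourier transform of $S_N-\Psi^*$ is $O(\min(1,\omega^2/N^2))$. Since $r\ge2$, this implies $\|W*(S_N-\Psi^*)\|_2^2=O(N^{-3})$. By (9),

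$$F(S_N)=\mu-N^{-2}\big(\Lambda(y_0)+o(1)\big). \tag{18}$$

*Step 2: rational realisation.* Put $p_j(x)=b_jp(b_jx)$. Apart from a multiple of $\delta_0$, the measure $S_N$ has the density

$$\sum_{j=1}^l\int_{(\tau_{j-1},\tau_j]}Np_j(N(t-u))\,\theta_N(u)\,d\Psi^*(u),\qquad t>0. \tag{19}$$

For $\eta>0$, choose real, even, smooth functions $\chi_1,\dots,\chi_l$ that sum to one on $[-\pi b_1,\pi b_1]$, with $\chi_k$ supported in

$$\Sigma_k=\{\xi:\ \pi b_{k+1}\le|\xi|\le\pi b_k+\eta\}.$$

Since $\chi_k\hat p_j=0$ for $k<j$, we have $p_j=\sum_{k\ge j}\phi_{jk}$ with $\hat\phi_{jk}=\chi_k\hat p_j$.

In (19), replace each $N\phi_{jk}(N\,\cdot)$ by the kernel of Lemma 3 with $\Sigma=\Sigma_k$ and $L=\tau_k+\eta$. This kernel is evaluated only at $t-u\ge-\tau_j\ge-\tau_k$. So (6) shows that the resulting $R_N\in\mathcal R$ satisfies $\|R_N-S_N\|_1=o(N^{-2})$.

For fixed $k$, all the indices $j$ use the same simple poles. Therefore

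$$\deg R_N\le N\sum_{k=1}^l(\tau_k+\eta)\Big(b_k-b_{k+1}+\frac\eta\pi\Big)+2l.$$

At $\eta=0$ the sum equals $\int\beta\le1$. Fix $\eta>0$ so that it is less than $1+\epsilon$.

*Step 3: exact feasibility.* Let $d\in\mathcal E^*$ be the restriction of $\Lambda$ to $\mathcal E$. Then $\mathcal AR_N=\mathcal AT_1+N^{-2}(d+o(1))$. A convex function that is finite near a point has, as its directional derivative there, the support function of its subdifferential [16, Theorem 23.4]. Hence for a sufficiently large fixed $\lambda$,

$$\lambda\big(m(-d/\lambda)-\mu\big)<\max_{e\in\partial m(0)}\big(-\Lambda(e)\big)+\epsilon.$$

There is a fixed $Z\in\mathcal R$ such that

$$\mathcal AZ=\mathcal AT_1-d/\lambda,\qquad\|Z\|_1<\gamma,\qquad\lambda\big(F(Z)-\mu\big)<\max_{e\in\partial m(0)}\big(-\Lambda(e)\big)+\epsilon. \tag{20}$$

To find it, mix a minimiser for $m(-d/\lambda)$ with a small amount of a strictly feasible point of that problem, which exists for large $\lambda$. Convolve with a one-sided approximate identity, and approximate the resulting density in $L_1$ by a decaying exponential polynomial. The changes in $F$ and $\mathcal A$, and any increase in norm, can be made arbitrarily small. A small element of $\mathcal E$ then restores the equality in (20).

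Now put

$$\Psi_N=\Big(1-\frac\lambda{N^2}\Big)R_N+\frac\lambda{N^2}Z+z_N,$$

where $z_N\in\mathcal E$ is chosen so that $\mathcal A\Psi_N=\mathcal AT_1$. The interpolation errors of order $N^{-2}$ cancel, so $\|z_N\|_1=o(N^{-2})$. For large $N$,

$$\|\Psi_N\|_1\le\gamma-\lambda N^{-2}(\gamma-\|Z\|_1)+o(N^{-2})<\gamma.$$

Thus $\Psi_N$ is feasible, and its Youla parameter has degree at most $(1+\epsilon)N$ for large $N$. By convexity, (18), (20) and Lemma 5,

$$\limsup N^2\big(F(\Psi_N)-\mu\big)\le\max_{y\in\mathcal Y}\big(-\Lambda(y)\big)+\epsilon=v\max_{y\in\mathcal Y}\int\beta^{-2}dc_y+\epsilon.$$

Since $\mu_N$ is nonincreasing, $\limsup N^2(\mu_N-\mu)$ is at most $(1+\epsilon)^2$ times the right side. Let $\epsilon\to0$ and apply Lemma 6. ∎

## V. The cost of finite controller order

Propositions 1 and 2 give the main result.

*Proposition 3:* Under (A1)–(A3),

$$\mu_N=\mu+\frac{C+o(1)}{N^2},$$

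with $C$ defined by (12). The constant is positive exactly when $y''(t)\ne0$ for some $y\in\mathcal Y$ and some $t>0$ at which $\Psi^*$ has an impulse. In that case, the least order that achieves cost $\mu+\epsilon$ is $(1+o(1))\sqrt{C/\epsilon}$ as $\epsilon\to0$.

If the dual solution is unique and $a\delta_{t_1}$ is the only delayed impulse, then $C=\frac12|a\,y''(t_1)|\,t_1^2$.

For the pure $L_1$ problem, put $\gamma_N=\inf_{Q\in\mathcal R_N}\|T_1-QV_1\|_1$. Its dual solutions form the set

$$\mathcal Y=\{y\in\mathcal E:\ \|y\|_\infty\le1,\ \langle y,T_1\rangle=\gamma_*\}.$$

For each $L_1$ optimal closed loop $\Psi^*$, define $C(\Psi^*)$ by (11) and (12) with this set.

*Proposition 4:* If (A1) holds and $\gamma_*>0$, then

$$\lim_{N\to\infty}N^2(\gamma_N-\gamma_*)=\min_{\Psi^*}C(\Psi^*).$$

*Proof:* The set $\mathcal Y$ is the subdifferential at zero of the finite convex function $m(b)=\min\{\|\Psi\|_1:\mathcal A\Psi=\mathcal AT_1+b\}$. For $y\in\mathcal Y$ and achievable $\Psi$,

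$$\|\Psi\|_1-\gamma_*=\int\big(d|\Psi|-y\,d\Psi\big).$$

This replaces (10), with $w=1$. It gives the same statement on supports, so Lemma 6 remains valid.

In the proof of Proposition 1, pass to a subsequence converging weak* to some optimal $\Psi^*$. That proof then bounds the lower limit from below by $C(\Psi^*)$.

For the upper limit, start from any optimal $\Psi^*$. Steps 1 and 2 of Proposition 2 give $\|R_N\|_1\le\gamma_*+o(N^{-2})$ and (17). Apply Step 3 with $\|\cdot\|_1$ in place of $F$, with $y_0=0$, and with no norm constraint. This bounds the upper limit by $C(\Psi^*)$. ∎

*Example 1:* For the plant $(s-2)/(s-1)$, the achievable sensitivity functions are given by $\Psi(1)=0$ and $\Psi(2)=1$. Put $t_1=\log(1+\sqrt2)$. The unique primal and dual solutions are

$$\Psi^*=\Big(1+\frac1{\sqrt2}\Big)\delta_0-\Big(2+\frac3{\sqrt2}\Big)\delta_{t_1},\qquad y(t)=(e^{t_1-t}-1)^2-1.$$

Indeed, $\Psi^*$ meets both conditions, $y(0)=1$, $y(t_1)=-1$, and $|y|<1$ elsewhere. Since $y''(t_1)=2$,

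$$\gamma_N=3+2\sqrt2+\frac{(2+3/\sqrt2)\log^2(1+\sqrt2)+o(1)}{N^2}.$$

The constant is approximately $3.2015$.

*Example 2:* In (8), take $T_1=0$, $V_1=-1$, $T_2=2/(s+1)^3$ and $V_2=1/(s+1)^2$. Put $t_1=1/\sqrt2$. The negative gradient of $F$ at $\gamma\delta_{t_1}$ is

$$y(t)=\tfrac12\big(t^2+2t+\tfrac32\big)e^{-t}-\tfrac\gamma2\big(1+|t-t_1|\big)e^{-|t-t_1|}.$$

The first term has a unique, nondegenerate maximum at $t_1$, and the second is stationary there. So for small $\gamma>0$ we have $y(t_1)=\|y\|_\infty$, and $\gamma\delta_{t_1}$ is optimal. This gives $C=\gamma(\sqrt2\,e^{-1/\sqrt2}-\gamma)/8$.

The next result shows that $C>0$ is typical when $r\ge3$ and $\gamma$ is large. Suppose that $V_2$ has no zero on the imaginary axis. The projection of $T_2$ onto the $H_2$ closure of $V_2\mathcal M$ then equals $Q_0V_2$. Here $Q_0$ is the usual $H_2$ optimal parameter, which is rational and stable but may be improper. Expand at infinity

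$$\Psi_0=T_1-Q_0V_1=\alpha_{r-1}s^{r-1}+\dots+\alpha_0+\alpha_{-1}s^{-1}+\cdots.$$

Both $\alpha_{r-1}$ and $\alpha_{-1}$ are nonzero linear functionals of $(T_1,T_2)$, so they do not vanish for generic data.

*Proposition 5:* Assume (A1) and (A2) with $r\ge3$. Suppose that $V_2$ has no zero on the imaginary axis and that $\alpha_{r-1}\alpha_{-1}\ne0$. Then, for all sufficiently large $\gamma$, (A3) holds and $C>0$.

*Proof:* Since $Q_0\notin\mathcal M$ and the infimum in (8) is attained, (A3) holds for every $\gamma>\gamma_*$. Let $Q^*$ be optimal and choose any $y\in\mathcal Y$.

As $\gamma\to\infty$, we have $\|(Q^*-Q_0)V_2\|_2\to0$. Since $V_1/V_2$ is polynomially bounded on the imaginary axis, $\Psi^*\to\Psi_0$ as distributions. Applying (10) to a fixed achievable $\Psi$ shows that $w\to0$, so $y\to0$ uniformly. On $(0,\infty)$, the distribution $\Psi_0$ is an exponential polynomial $\psi_0$ with $\psi_0(0)=\alpha_{-1}$. After changing the signs of $T_1$ and $T_2$ if necessary, assume $\alpha_{-1}>0$.

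We first derive a local equation for $y$. Since $T_2-Q_0V_2$ is orthogonal to $V_2\mathcal M$, the function $\check W*(T_2-Q_0V_2)$ annihilates $V_1\mathcal M$. Its restriction to $[0,\infty)$ therefore lies in $\mathcal E$. Hence, on $(0,\infty)$,

$$y\in2\check W*W*(\Psi_0-\Psi^*)+\mathcal E.$$

Write $D=d/dt$ and $n=2r$. Write $W(s)W(-s)=b(s)/a(s)$ without cancelling the zeros of $V_1$, so that $a(D)\mathcal E=0$. Then $a(D)y=2b(D)(\psi_0-\Psi^*)$ on $(0,\infty)$. Divide to get $a/b=sM(s)+G(s)$, where $M$ is a polynomial of degree $n-1$ and $G$ is proper. On $(0,1)$,

$$M(D)y'=f-2\Psi^*,\qquad f=2\psi_0-G*y+E,\qquad b(D)E=0. \tag{21}$$

Here $G*y$ is the causal response starting at time zero. The function $E$ lies in a fixed finite dimensional space and tends to zero as a distribution. Hence $f\to2\psi_0$ uniformly on $[0,1]$.

Fix a small $\delta\in(0,1)$ such that $\psi_0>0$ on $[0,\delta]$ and $M(D)=\pm\rho_{n-1}D\rho_{n-2}\cdots D\rho_0$ there, with smooth positive $\rho_k$. This Pólya factorisation exists on every sufficiently short interval [7]. Take $\gamma$ so large that $f>0$ on $[0,\delta]$.

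Let $J\subset[0,\delta]$ be a closed interval in whose interior the positive part of $\Psi^*$ consists of at most $q$ atoms. Count the zeros of $y'$ in $J$ with multiplicity up to $n-2$, and call the total $Z(J)$. Then

$$Z(J)\le n-1+2q. \tag{22}$$

To see this, put $u_0=\rho_0y'$ and $u_k=\rho_ku_{k-1}'$. By Rolle's theorem, $u_{n-3}$ has at least $Z(J)-(n-3)$ distinct zeros. By (21), $u_{n-2}$ is strictly monotone between the positive atoms. So $u_{n-3}$ has at most two zeros on each of at most $q+1$ closed subintervals. This proves (22).

Suppose now that $C=0$. Then $y'=y''=0$ at every positive support point of $\Psi^*$. Since $y\in C^4$ has an extremum there, $y'''=0$ as well. Each such point thus counts at least three times in $Z(J)$. An accumulation point of the support counts $n-2$ times.

By (22), a closed subinterval of $[0,\delta]$ containing finitely many support points has at most $n-1$ of them in its interior. But $\Psi^*\to\psi_0>0$ on $(0,\delta)$, so for large $\gamma$ there are at least $n$ support points in $(0,\delta)$. The support therefore has an accumulation point in $[0,\delta]$.

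Suppose that $t_-\in(0,\delta)$ lies in the support of the negative part of $\Psi^*$. Applying (22) near $t_-$ with $q=0$ shows that $t_-$ is isolated in the support. Let $t_+$ be an accumulation point in $[0,\delta]$ nearest to $t_-$. By the preceding paragraph, the number $q$ of support points strictly between them is finite. On the closed interval joining them, (22) gives

$$3+3q+(n-2)\le n-1+2q,$$

which is impossible. Hence $t\Psi^*$ is a nonnegative distribution on $(-\infty,\delta)$.

If $C=0$ for arbitrarily large $\gamma$, then $t\Psi_0$ is also nonnegative there, and so is a measure. However, it contains the term $-(r-1)\alpha_{r-1}\delta_0^{(r-2)}$ with $r-2\ge1$. This is a contradiction. ∎

The last result concerns a single delay.

*Proposition 6:* Let $v_N$ be the infimum of the variance over probability measures in $\mathcal R_N$ with mean one. Then $N^2v_N\to1$.

*Proof:* Apply Lemma 3 to the density $p$ of Proposition 2, with $\tau=1$, $L=1+\epsilon$ and $\Sigma=[-\pi,\pi]$. The function $k_N(t-1)$, $t\ge0$, is nonnegative and has degree at most $(1+\epsilon)N+2$. By (6), its moments of orders zero, one and two about $t=1$ are $1$, $0$ and $v/N^2$, up to $o(N^{-2})$. Normalising its mass and mean, and letting $\epsilon\to0$, gives $\limsup N^2v_N\le1$.

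Conversely, suppose that a subsequence of such measures has variances $(C'+o(1))/N^2$. Their masses beyond $t=2$ tend to zero. Their images under $t\mapsto N(t-1)$ have a weak limit point $p_1$ with second moment at most $C'$. The proof of (16), with $t_1=1$, gives $|\{\hat p_1\ne0\}|\le2\pi$. Lemma 1 then gives $C'\ge1$. ∎

## VI. Conclusions

Under (A1)–(A3), the limit of $N^2(\mu_N-\mu)$ is determined by the convex problem and its dual, although the problem at each fixed order is not convex. The curvature of a dual solution measures the cost of spreading each delayed impulse. Lemmas 1 and 2 give the least order needed for a given spread, and the concave majorant shares that order optimally among the impulses. The same account holds for pure $L_1$ control.

The results are asymptotic for fixed SISO data. When $C=0$ they give only $\mu_N-\mu=o(N^{-2})$. Relative degree one in the $H_2$ channel, zeros on the extended imaginary axis in the $L_1$ channel, and multi-block problems have not been treated.
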